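\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Twice the Nyquist rate in each bin is the threshold for Gabor phase retrieval from arbitrary samples in two frequency bins}
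\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise, to within six samples per bin, the subsets of two frequency bins on which Gabor transform magnitudes determine all signals of a given bandwidth. In particular, twice the Nyquist rate is the critical Beurling--Malliavin density for each bin separately, even if the other bin is known completely. From regular grids at the critical rate, three samples can be discarded, and four if the grids are staggered.
\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of a signal $f \in L^2(\bbR)$ is
\[
    \calG f (x,\omega) := \sqrt[4]{2} \int_\bbR f(t) \rme^{-\pi (t-x)^2} \rme^{-2\pi\rmi t \omega} \dd t, \qquad (x,\omega) \in \bbR^2.
\]
Given a bandwidth $B>0$, we say that $\Lambda \subset \bbR^2$ \emph{does phase retrieval} if any two square-integrable signals of bandwidth $B$ whose Gabor transform magnitudes coincide on $\Lambda$ differ by a unimodular constant. Our aim is to decide when this happens for sets contained in two frequency bins,
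\begin{equation}\label{eq:Lambda}
    \Lambda = (X_0 \times \{\omega_0\}) \cup (X_1 \times \{\omega_1\}), \qquad X_0,X_1 \subset \bbR, \quad \omega_0 \neq \omega_1.
\end{equation}

Alaifari and Wellershoff \cite{AW21} proved that samples on $\tfrac{1}{4B}\bbZ \times \{0\}$ determine the real-valued signals of bandwidth $B$. They also showed that no lattice determines all of $L^2(\bbR)$ \cite{AW22}. Complex-valued bandlimited signals were treated by Grohs and Liehr \cite{GL23} and then by Wellershoff \cite{W21}. Both papers allow irregular sampling times and use infinitely many bins. The work closest to ours is \cite{W23}, in which Wellershoff proves that the set \eqref{eq:Lambda} does phase retrieval for $X_0 = X_1 = \tfrac{1}{4B}\bbZ$, that is, at twice the Nyquist rate $2B$. Since then, Liehr \cite{Lie} has characterised the unions of complete parallel lines which determine all of $L^2(\bbR)$, and Liu, Ning, Wu and Zhang \cite{LNWZ} have carried the two-bin theorem over to a pair of wavelets sampled on the same grid. None of these results describes the pairs $(X_0,X_1)$ for which uniqueness holds.

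We give such a description, with no regularity assumption on $X_0$ and $X_1$. Let $d(X)$ be the dimension of the space of integrable functions of bandwidth $2B$ that vanish on $X$. Our main result (Theorem~\ref{thm:main}) contains the implications
\[
    d(X_0) = d(X_1) = 0 \quad\Longrightarrow\quad \Lambda \text{ does phase retrieval} \quad\Longrightarrow\quad d(X_0),\, d(X_1) \leq 6,
\]
where $6$ can be replaced by $2$ for sets with bounded gaps. The first implication is implicit in \cite{W23}, and the second is the main contribution of this paper. Since $d(X) \leq 6$ means that six additional points bring $d(X)$ down to zero, the nonlinear problem reduces, to within six samples per bin, to two independent linear ones. It follows that the critical bandwidth for $\Lambda$ is exactly a quarter of the smaller of the Beurling--Malliavin densities of $X_0$ and $X_1$.

We also go beyond the first implication and obtain uniqueness in cases where a bin cannot be interpolated from its own samples. For instance, the theorem of \cite{W23} survives the deletion of any one sample from the first bin and any two from the second. If the two grids are staggered, then two samples may be deleted from each. Deleting four samples from one bin always destroys uniqueness.

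\begin{remark}
    One might have expected that a densely sampled first bin allows for a sparse second bin. Once the first bin is known, the remaining ambiguity consists essentially in reflecting zeroes of an entire function across a line. For a polynomial, this leaves finitely many candidates, which a single further sample in general position tells apart. Moreover, the obvious counterexamples, whose Gabor transforms vanish on $X_1 \times \{\omega_1\}$, cease to exist when the density of $X_1$ exceeds $2B$. Our counterexamples exist at every density below $4B$, even when $X_0 = \bbR$.
\end{remark}

\subsection*{Notation}

Throughout, $\sigma := 2\pi B$ and $\phi(t) := \sqrt[4]{2}\,\rme^{-\pi t^2}$. The Fourier transform is $\calF f(\xi) = \int_\bbR f(t) \rme^{-2\pi\rmi t\xi} \dd t$, and $f \sim g$ means that $f = \rme^{\rmi\alpha} g$ for some $\alpha \in \bbR$. We write $z = x + \rmi y$ and denote the open upper half-plane by $\bbC_+$. We put $F^*(z) := \overline{F(\overline z)}$ and call $F$ \emph{real} if $F = F^*$. When a step $\tau > 0$ has been fixed, we abbreviate
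\[
    F^\pm(z) := F(z \pm \rmi\tau).
\]
A set $X \subset \bbR$ has \emph{bounded gaps} if, for some $L>0$, it meets every closed interval of length $L$. Constants implied by $\lesssim$ and $\gtrsim$ depend neither on the variables $x,z$ nor on the index $n$ of a sequence.

\subsection*{Definitions and basic notions}

For $p \in [1,\infty]$, the \emph{Paley--Wiener space} $\PW_B^p$ consists of the $f \in L^p(\bbR)$ with $\supp \calF f \subset [-B,B]$. Equivalently, it consists of the entire functions of exponential type at most $\sigma$ whose restrictions to $\bbR$ lie in $L^p(\bbR)$. It is invariant under complex translations, and its elements satisfy
\begin{equation}\label{eq:PP}
    \abs{F(z)} \leq C_{p,B} \lVert F \rVert_p \, \rme^{\sigma \abs{y}}, \qquad z \in \bbC;
\end{equation}
see \cite{Lev}. Completing the square gives $\abs{\calG f(x,\omega)} = \rme^{-\pi\omega^2} \abs{(f \ast \phi)(x - \rmi\omega)}$. The map $f \mapsto (f \ast \phi)(\cdot - \rmi\omega_0)$ is a linear bijection of $\PW_B^2$, since it multiplies $\calF f$ by a positive continuous function. Composing it with $F \mapsto F^*$ if $\omega_1 > \omega_0$, we see that the set \eqref{eq:Lambda} does phase retrieval if and only if, for all $F,G \in \PW_B^2$,
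\begin{equation}\label{eq:reduction}
    \abs{F} = \abs{G} \text{ on } X_0 \cup (X_1 + \rmi\tau) \implies F \sim G, \qquad \text{where } \tau = \abs{\omega_1 - \omega_0}.
\end{equation}

We measure the size of a set $X \subset \bbR$ in three ways. Its \emph{deficiency} and its \emph{integrated counting function} are
\[
    d(X) := \dim \{ H \in \PW_{2B}^1 \,;\, H = 0 \text{ on } X \}, \qquad N_X(r) := \int_1^r \frac{\#(X \cap [-t,t])}{t} \dd t,
\]
and both may be infinite. Its \emph{Beurling--Malliavin density} $D(X)$ is the supremum of all $\delta \geq 0$ for which there are disjoint bounded intervals $(J_k)_{k \in \bbN}$ with
\[
    \sum_{k} \frac{\abs{J_k}^2}{1 + \dist(0,J_k)^2} = \infty \qquad\text{and}\qquad \#(X \cap J_k) \geq \delta \abs{J_k}, \quad k \in \bbN.
\]
We set $D(X) := \infty$ if $X$ has a finite accumulation point.

Three classical theorems will be used.
\begin{itemize}
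    \item \emph{The Beurling--Malliavin theorem} \cite{BM}, in the form stated in \cite{Pol}. Let $b > 0$. A non-zero element of $\PW_b^2$ vanishing on $X$ exists if $D(X) < 2b$ and does not exist if $D(X) > 2b$.
    \item \emph{The factorisation theorem for the Cartwright class} \cite[Lecture 17]{Lev}. A non-zero real $W \in \PW_{2B}^1$ is the locally uniform limit, as $r \to \infty$, of $c z^m \prod_{0 < \abs{\lambda} \leq r} (1 - z/\lambda)$. Here $c \in \bbR \setminus \{0\}$, $m \in \bbN_0$, and $\lambda$ runs through the zeroes of $W$ with multiplicity.
    \item \emph{Krein's theorem} \cite{Kre}, \cite[Lecture 16]{Lev}. If $F \neq 0$ is real entire and $\log\abs{F}$ has a positive harmonic majorant on $\bbC_+$, then $F$ is of exponential type, and its type is $\limsup_{y \to \infty} y^{-1} \log \abs{F(\rmi y)}$.
\end{itemize}

\section{Preliminaries}

Fix $\tau > 0$. For $F,G \in \PW_B^2$ and $t \in \bbR$, the function
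\begin{equation}\label{eq:H}
    H_t(z) := F(z + \rmi t) F^*(z - \rmi t) - G(z + \rmi t) G^*(z - \rmi t)
\end{equation}
is a real element of $\PW_{2B}^1$, and $H_t(x) = \abs{F(x + \rmi t)}^2 - \abs{G(x + \rmi t)}^2$ for $x \in \bbR$. In view of \eqref{eq:reduction}, we need to know which pairs $(H_0,H_\tau)$ occur. We proceed in three steps.

\begin{enumerate}
    \item We recall that $H_0 = H_\tau = 0$ forces $F \sim G$, and we show that $H_\tau - H_0$ obeys an additional growth restriction. This gives the sufficient conditions.
    \item In the other direction, we look for $F = P + \rmi Q$ and $G = P - \rmi Q$ with $P,Q$ real. Then $H_0 = 0$, and $H_\tau$ is a multiple of the \emph{Casoratian} $P^+Q^- - P^-Q^+$. We show that it suffices to prescribe Casoratians with only real zeroes, and we solve this problem for polynomials in terms of a positive measure.
    \item We use the positivity of that measure to bound $P$ and $Q$ independently of the degree, and we pass to the limit in $\PW_B^2$.
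\end{enumerate}

The first half of step 1 is due to Wellershoff \cite{W23}. We include a short version of the proof.

\begin{lemma}\label{lem:lines}
    If $F,G \in \PW_B^2$ and $H_0 = H_\tau = 0$, then $F \sim G$.
\end{lemma}

\begin{proof}
    If one of $F,G$ is zero, then so is the other. Otherwise, $\Phi := F/G$ satisfies $\Phi(z)\Phi^*(z) = 1$ and $\Phi(z + \rmi\tau)\Phi^*(z - \rmi\tau) = 1$, so it has period $2\rmi\tau$. A zero or pole $z_0$ of $\Phi$ would make $F$ or $G$ vanish on $z_0 + 2\rmi\tau\bbZ$. This violates the Blaschke condition, as $\rme^{\rmi\sigma z}F$ and $\rme^{\rmi\sigma z}G$ are bounded on $\bbC_+$. Hence $\Phi(z) = \rme^{\alpha z + \beta}$ by Hadamard's theorem, and $\abs{\Phi} = 1$ on $\bbR \cup (\bbR + \rmi\tau)$ gives $\alpha = 0$ and $\Re\beta = 0$.
\end{proof}

The growth restriction comes from a cancellation between the two lines. We convert it into a bound on the number of zeroes by Jensen's formula, as in Levinson's completeness theorem (see \cite{Red}).

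\begin{lemma}\label{lem:growth}
    Let $F,G \in \PW_B^2$ and $H := H_\tau - H_0$. Then, uniformly in $x$,
    \begin{equation}\label{eq:growth}
        H(x + \rmi y) = o\big( y^{-2} \rme^{2\sigma\abs{y}} \big), \qquad \abs{y} \to \infty.
    \end{equation}
    If $H \neq 0$ vanishes on $X \subset \bbR$, then $N_X(r) - 8Br + 2\log r \to -\infty$ as $r \to \infty$.
\end{lemma}

\begin{proof}
    As $H$ is real, we may take $y > 0$. Write
    \[
        p(z) := \rme^{\rmi\sigma z} F(z) = \int_0^{2B} \calF F(\xi - B) \rme^{2\pi\rmi\xi z} \dd\xi.
    \]
    Splitting the integral at $\xi = y^{-1/2}$ and applying the Cauchy--Schwarz inequality to both parts, we obtain $p(z) = o(y^{-1/2})$ and likewise $p'(z) = o(y^{-3/2})$, uniformly in $x$. The same holds for $q(z) := \rme^{\rmi\sigma z}F^*(z)$. The contribution of $F$ to $\rme^{2\rmi\sigma z}H(z)$ is
    \[
        p^+q^- - pq = (p^+ - p)q^- + p(q^- - q) = o(y^{-2}).
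    \]
    The contribution of $G$ is estimated in the same way, which proves \eqref{eq:growth}.

    By \eqref{eq:PP} and \eqref{eq:growth}, we have $\abs{H(z)} \leq \varepsilon(\abs{y}) y^{-2} \rme^{2\sigma\abs{y}}$, where $\varepsilon$ is bounded and decreases to zero. Since $4\sigma/\pi = 8B$, Jensen's formula yields
    \[
        N_X(r) \leq \frac{1}{2\pi}\int_0^{2\pi} \log\abs{H(r\rme^{\rmi\theta})} \dd\theta + O(1) \leq 8Br - 2\log r + \frac{1}{2\pi}\int_0^{2\pi} \log \varepsilon(r\abs{\sin\theta}) \dd\theta + O(1).
    \]
    The last integral tends to $-\infty$ by monotone convergence.
\end{proof}

We come to step 2. Deficiency can be traded for decay, and non-real zeroes can be moved to the real axis. The latter is a familiar device from the completeness theory of exponentials \cite{Red}.

\begin{lemma}\label{lem:realzeroes}
    Let $k \in \bbN$ and let $X \subset \bbR$ satisfy $d(X) > k$. Then there is a non-zero real $W \in \PW_{2B}^1$ which vanishes on $X$, has only real zeroes and satisfies $z^k W \in \PW_{2B}^1$.
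\end{lemma}

\begin{proof}
    The set $X$ is discrete because $d(X) > 0$. Choose $k$ distinct points in $\bbR \setminus X$. Some non-zero $H \in \PW_{2B}^1$ vanishes on $X$ and at these points. Passing to $H + H^*$ or $\rmi(H - H^*)$, we may take $H$ to be real. Dividing by the $k$ linear factors gives a non-zero real $W \in \PW_{2B}^1$ which vanishes on $X$ and for which
    \begin{equation}\label{eq:weighted}
        \int_\bbR (1 + \abs{x})^k \abs{W(x)} \dd x
    \end{equation}
    is finite. After a translation and a normalisation, $W(0) = 1$.

    Now choose $W$ so as to minimise \eqref{eq:weighted} among the real elements of $\PW_{2B}^1$ which vanish on $X$ and equal $1$ at the origin. A minimiser exists by \eqref{eq:PP}, Montel's theorem and Fatou's lemma. If it had a non-real zero $\lambda$, then multiplication by
    \[
        \frac{(1 - z\Re(1/\lambda))^2}{(1 - z/\lambda)(1 - z/\overline\lambda)}
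    \]
    would produce another competitor. This factor takes values in $[0,1)$ on $\bbR \setminus \{0\}$, which contradicts minimality.
\end{proof}

Prescribing the Casoratian of two polynomials is a classical problem in the theory of the Heisenberg spin chain. The zeroes of $Q$ solve the Bethe equations, and $P$ is found by partial fractions \cite{PS}. Mukhin, Tarasov and Varchenko \cite{MTV} proved that a space of polynomials has a real basis if its Casoratian has only real zeroes. We need one particular solution with a positivity property. It is obtained by the variational method of Yang and Yang \cite{YY}; see also \cite{Koz}.

\begin{lemma}\label{lem:bethe}
    Let $W$ be a polynomial of degree $N \geq 1$ with positive leading coefficient and only real zeroes. There are a non-zero real polynomial $Q$ with only real zeroes, a non-zero finite positive measure $\mu$ carried by these zeroes, and $\gamma > 0$ such that
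    \[
        \frac{W(z)}{Q^+(z)Q^-(z)} =
        \begin{cases}
            \displaystyle \gamma - \int \frac{\dd\mu(a)}{(z-a)^2 + \tau^2} & \text{if $N$ is even,} \\[3mm]
            \displaystyle \int \Big( \frac{1}{z - a + \rmi\tau} + \frac{1}{z - a - \rmi\tau} \Big) \dd\mu(a) & \text{if $N$ is odd.}
        \end{cases}
    \]
\end{lemma}

\begin{proof}
    We may assume that $W(z) = \prod_{j=1}^N (z - x_j)$. Put $n := \lceil N/2 \rceil$ and, for $c > 0$, let $\Theta_c(t) := \int_0^t \arctan(u/c) \dd u$. This function is smooth and even, it is at most $\tfrac{\pi}{2}\abs{t}$, and $\Theta_c(t)/\abs{t} \to \tfrac{\pi}{2}$ as $\abs{t} \to \infty$. For $a \in \bbR^n$, define
    \[
        Y(a) := \sum_{k=1}^n \sum_{j=1}^N \Theta_\tau(a_k - x_j) - \sum_{k < l} \Big( \Theta_{2\tau}(a_k - a_l) + \frac{\pi}{2}\abs{a_k - a_l} \Big).
    \]
    The second sum is at most $\pi(n-1)\sum_k \abs{a_k}$, and $N\pi/2 > \pi(n-1)$. Hence $Y(a) \to \infty$ as $\abs{a} \to \infty$, and $Y$ attains its minimum at some point $a$.

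    The coordinates of $a$ are distinct. Indeed, if $a_k = a_l$ with $k \neq l$, then replacing $a_k$ by $a_k + t$ turns $Y$, for small $t$, into a smooth function of $t$ minus a positive multiple of $\abs{t}$. Such a function has no local minimum at $t = 0$. Thus $Y$ is differentiable at $a$ and, for every $k$,
    \begin{equation}\label{eq:bethe}
        \sum_{j=1}^N \arctan\frac{a_k - x_j}{\tau} = \sum_{l \neq k} \Big( \arctan\frac{a_k - a_l}{2\tau} + \frac{\pi}{2}\sgn(a_k - a_l) \Big).
    \end{equation}

    Let $Q(z) := \prod_k (z - a_k)$. The real rational function $W/(Q^+Q^-)$ has simple poles at $a_k + \rmi\tau$ and $a_k - \rmi\tau$, with residues $\rho_k$ and $\overline{\rho_k}$, where
    \[
        \rho_k = \frac{\prod_j (a_k - x_j + \rmi\tau)}{\prod_l (a_k - a_l + 2\rmi\tau) \prod_{l \neq k}(a_k - a_l)}.
    \]
    For real $t$ and $c > 0$, we have $\arg(t + \rmi c) = \tfrac{\pi}{2} - \arctan(t/c)$, and $\arg t = \tfrac{\pi}{2} - \tfrac{\pi}{2}\sgn t$ if $t \neq 0$. So \eqref{eq:bethe} gives $\arg\rho_k = \tfrac{\pi}{2}(N - 2n + 1)$. This means that $\rho_k = \rmi\abs{\rho_k}$ for even $N$ and $\rho_k = \abs{\rho_k}$ for odd $N$. The partial fraction expansion now has the stated form, with $\gamma = 1$ and $\mu = 2\tau\sum_k \abs{\rho_k}\delta_{a_k}$ in the even case, and with $\mu = \sum_k \abs{\rho_k}\delta_{a_k}$ in the odd case.
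\end{proof}

Step 3 requires some elementary estimates. We will repeatedly use that $\abs{V(x + \rmi y)}$ is a non-decreasing function of $\abs{y}$ when $V$ is a polynomial with only real zeroes, and we refer to this as \emph{monotonicity}. Next, the triangle inequality gives
\begin{equation}\label{eq:harnack}
    \abs{z' - a} \leq \Big( 1 + \frac{\abs{z - z'}}{\Im z} \Big) \abs{z - a}, \qquad z,z' \in \bbC_+, \quad a \in \bbR.
\end{equation}
Let $S(z) := \int (z-a)^{-1} \dd\nu(a)$ be the \emph{Cauchy transform} of a non-zero positive measure $\nu$ on $\bbR$ with finite support. Then $\Im S(z) = -y\int \abs{z-a}^{-2} \dd\nu(a)$ is negative on $\bbC_+$, and
\begin{align}
    \abs{S(z) - S(z')} &\leq \abs{z - z'} \Big( 1 + \frac{\abs{z - z'}}{\Im z} \Big) \frac{\abs{\Im S(z')}}{\Im z'}, && z,z' \in \bbC_+, \label{eq:S1} \\
    \abs{\Im S(\rmi y)} &\geq \frac{\tau}{y} \abs{\Im S(\rmi\tau)}, && y \geq \tau. \label{eq:S2}
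\end{align}
The first bound follows from \eqref{eq:harnack} and the second from $a^2 + y^2 \leq (y/\tau)^2(a^2 + \tau^2)$.

Now let $W \in \PW_{2B}^1$ be non-zero and real, with only real zeroes. It is not a polynomial, so it has infinitely many zeroes by the factorisation theorem. After a translation, $W(0) = 0$. The partial products in that theorem give polynomials $W_n \to W$ with $W_n(0) = 0$. We can prescribe the parity of their degrees by appending, where necessary, the factor belonging to an omitted zero of least modulus, since this factor tends to $1$. After passing to a subsequence and possibly replacing $W$ by $-W$, all leading coefficients are positive. We call such a sequence $(W_n)$ \emph{approximating}.

Let $I_n$ denote the convex hull of the zeroes of $W_n$. By construction, every zero of $W$ in $I_n$ is a zero of $W_n$. If the zeroes of $W$ meet every closed interval of length $L$, then every real number lies in $I_n$ for all large $n$, and every point of $I_n$ is within distance $L$ of a zero of $W_n$.

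The next lemma passes to the limit for both parities at once.

\begin{lemma}\label{lem:limit}
    Let $(W_n)$ be an approximating sequence. Let $Q_n$ be non-zero real polynomials with only real zeroes, and let $S_n$ be the Cauchy transform of a positive measure carried by the zeroes of $Q_n$. Assume that $\Im S_n(\rmi\tau) = -\tau$ and that the sequence $\Re S_n(\rmi\tau)$ is bounded. Assume further that $w_n := W_n/(Q_n^+Q_n^-)$ satisfies
    \begin{enumerate}
        \item[(a)] $2\rmi\tau w_n = R_n^+ - R_n^-$ for all $n$, where $R_n(z) := (z^2 + \tau^2)S_n(z)$, or
        \item[(b)] $w_n = R_n^+ + R_n^-$ for all $n$, where $R_n := S_n$.
    \end{enumerate}
    Then
    \begin{equation}\label{eq:Sbound}
        \abs{S_n(z)} \lesssim (1 + \abs{z})^2/y, \qquad z \in \bbC_+.
    \end{equation}
    Along a subsequence, $S_n$ converges locally uniformly on $\bbC_+$, and the polynomials $P_n := R_nQ_n$ and $Q_n$ converge locally uniformly on $\bbC$ to real entire functions of exponential type at most $\sigma$.
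\end{lemma}

\begin{proof}
    Inequality \eqref{eq:S1} with $z' = \rmi\tau$ gives \eqref{eq:Sbound}. By Montel's theorem, we may assume that $S_n \to S$ and $R_n \to R$ on $\bbC_+$ and that $w_n \to w$ on $\{y > \tau\}$, all locally uniformly. We claim that
    \begin{equation}\label{eq:diverges}
        \sum_{l=1}^\infty \abs{w(2\rmi l\tau)} = \infty.
    \end{equation}
    By \eqref{eq:S2}, we have $\abs{\Im S(\rmi y)} \geq \tau^2/y$ for $y \geq \tau$. In case (a), this implies $\abs{R(\rmi y)} \to \infty$, so the telescoping series $\sum_l w(2\rmi l\tau)$ diverges. In case (b), it implies $\abs{w(2\rmi l\tau)} \geq \tau/(2l-1)$. This proves \eqref{eq:diverges}.

    In particular, $w \neq 0$. As the $w_n$ have no zeroes in $\{y > \tau\}$, neither has $w$, by Hurwitz's theorem. Monotonicity gives
    \begin{equation}\label{eq:Qbound}
        \abs{Q_n(z)}^2 \leq \abs{Q_n(z + \rmi\tau)Q_n(z + 3\rmi\tau)} = \frac{\abs{W_n(z + 2\rmi\tau)}}{\abs{w_n(z + 2\rmi\tau)}}, \qquad y \geq 0,
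    \end{equation}
    so the real polynomials $Q_n$ are locally uniformly bounded on $\bbC$. The $S_nQ_n$ are real polynomials with only real zeroes. They are locally uniformly bounded on $\bbC_+$ and hence, by monotonicity, on $\bbC$. Along a further subsequence, we therefore have $Q_n \to Q$ and $P_n \to P$ with $P,Q$ real entire.

    It remains to bound the types. By \eqref{eq:Sbound}, the harmonic function
    \[
        h(z) := \log \frac{C\abs{z + 2\rmi\tau}^4}{\abs{w(z + 2\rmi\tau)}}, \qquad z \in \bbC_+,
    \]
    is positive if $C$ is large. By the Herglotz representation, $h(\rmi y)/y$ tends to a non-negative limit as $y \to \infty$. A positive limit would contradict \eqref{eq:diverges}, so $h(\rmi y) = o(y)$. From \eqref{eq:Qbound} and \eqref{eq:PP}, we obtain
    \[
        \log\abs{Q(z)} \leq \sigma y + \tfrac12 h(z) + C', \qquad z \in \bbC_+,
    \]
    and Krein's theorem shows that $Q$ has exponential type at most $\sigma$. As $\Im S \leq 0$, we have $\abs{S - \rmi} \geq \max\{1,\abs{S}\}$, and so
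    \[
        \log\abs{P(z)} \leq \log\abs{Q(z)} + 2\log\abs{z + \rmi\tau} + \log\abs{S(z) - \rmi} + C'', \qquad z \in \bbC_+.
    \]
    The additional terms are harmonic, bounded from below and $O(\log y)$ on the imaginary axis. Krein's theorem thus gives the same bound for the type of $P$.
\end{proof}

We can now prove the result on which our counterexamples rest. The issue is square-integrability: $P$ and $Q$ could be much larger than their Casoratian, and the positivity of $\mu$ is what limits this cancellation.

\begin{theorem}\label{thm:casoratian}
    Let $W \in \PW_{2B}^1$ be non-zero and real, with only real zeroes. Put $k := 2$ if its zero set has bounded gaps and $k := 6$ otherwise. If $z^kW \in \PW_{2B}^1$, then there are real $P,Q \in \PW_B^2$ such that
    \begin{equation}\label{eq:casoratian}
        P^+Q^- - P^-Q^+ = 2\rmi\tau W.
    \end{equation}
\end{theorem}

\begin{proof}
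    \emph{Construction.} The statement is unaffected by real translations and by a change of sign of $W$. We may therefore take an approximating sequence $(W_n)$ of even degrees, all of whose members vanish at $0$ and at a fixed $s \in \bbR \setminus \{0\}$. Lemma~\ref{lem:bethe} provides $Q_n$, $\mu_n$ and $\gamma_n$ with
    \begin{equation}\label{eq:wn}
        w_n(z) := \frac{W_n(z)}{Q_n^+(z)Q_n^-(z)} = \gamma_n - \int \frac{\dd\mu_n(a)}{(z-a)^2 + \tau^2}.
    \end{equation}
    For $x \in \bbR$, we write
    \[
        \zeta := x + \rmi\tau, \qquad m_n(x) := \int \frac{\dd\mu_n(a)}{\abs{\zeta - a}^4}, \qquad M_n(x) := \abs{W_n(x + 2\rmi\tau)}.
    \]
    Multiplying $Q_n$ by a positive constant rescales $\gamma_n$ and $\mu_n$, and we use this to arrange that $m_n(0) = 1$. Since $w_n(0) = 0$, we have $\gamma_n = \int (a^2 + \tau^2)^{-1} \dd\mu_n(a)$.

    Let $S_n$ be the Cauchy transform of $(a^2 + \tau^2)^{-1} \dd\mu_n(a)$, so that $\Im S_n(\rmi\tau) = -\tau$. The identity
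    \[
        \frac{z^2 + \tau^2}{(z-a)(a^2 + \tau^2)} = \frac{z + a}{a^2 + \tau^2} + \frac{1}{z-a}
    \]
    shows that, for some $\beta_n \in \bbR$,
    \begin{equation}\label{eq:Rn}
        R_n(z) := (z^2 + \tau^2)S_n(z) = \gamma_n z + \beta_n + \int \frac{\dd\mu_n(a)}{z-a}.
    \end{equation}
    Hence $R_n^+ - R_n^- = 2\rmi\tau w_n$, and in particular $\Im R_n(\zeta) = \tau w_n(x)$. By \eqref{eq:S1}, the sequence $S_n(s + \rmi\tau) - \Re S_n(\rmi\tau)$ is bounded. Therefore,
    \[
        0 = \tau w_n(s) = \Im\big[ (s^2 + 2\rmi\tau s) S_n(s + \rmi\tau) \big] = 2\tau s \Re S_n(\rmi\tau) + O(1),
    \]
    and $\Re S_n(\rmi\tau)$ is bounded. Case (a) of Lemma~\ref{lem:limit} now yields real entire functions $P,Q$ of exponential type at most $\sigma$. They satisfy \eqref{eq:casoratian}, because $P_n^+Q_n^- - P_n^-Q_n^+ = 2\rmi\tau W_n$.

    We will prove that
    \begin{equation}\label{eq:goal}
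        \abs{P_n(\zeta)}^2 + \abs{Q_n(\zeta)}^2 \lesssim (1 + \abs{x})^k M_n(x),
    \end{equation}
    for all $x \in \bbR$ if $k = 6$ and for all $x \in I_n$ if $k = 2$. In the limit, the right-hand side becomes $(1 + \abs{x})^k\abs{W(x + 2\rmi\tau)}$, which is integrable. So \eqref{eq:goal} implies $P^+,Q^+ \in \PW_B^2$ and thus $P,Q \in \PW_B^2$.

    \smallskip
    \emph{The basic inequality.} By \eqref{eq:Rn}, we have $\Im R_n(z) = y\big(\gamma_n - \int \abs{z-a}^{-2} \dd\mu_n(a)\big)$. It follows that
    \begin{align*}
        \Re w_n(x + 2\rmi\tau) - w_n(x) &= \frac{\Im R_n(x + 3\rmi\tau) - 3\Im R_n(x + \rmi\tau)}{2\tau} \\
        &= \int \frac{12\tau^2 \dd\mu_n(a)}{((x-a)^2 + \tau^2)((x-a)^2 + 9\tau^2)} \geq \frac{4\tau^2}{3} m_n(x).
    \end{align*}
    On the other hand, monotonicity gives
    \[
        \abs{Q_n(\zeta)}^2 \abs{w_n(x)} = \abs{W_n(x)} \leq M_n(x), \qquad \abs{Q_n(\zeta)}^2 \abs{w_n(x + 2\rmi\tau)} \leq M_n(x).
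    \]
    Together, these bounds show that $\abs{Q_n(\zeta)}^2 \big( m_n(x) + \abs{w_n(x)} \big) \lesssim M_n(x)$. As $P_n = R_nQ_n$, inequality \eqref{eq:goal} will follow from
    \begin{equation}\label{eq:goal2}
        1 + \abs{R_n(\zeta)}^2 \lesssim (1 + \abs{x})^k \big( m_n(x) + \abs{w_n(x)} \big).
    \end{equation}

    \smallskip
    \emph{Proof of \eqref{eq:goal2} for $k = 6$.} From \eqref{eq:harnack} and $m_n(0) = 1$, we get $1 \lesssim (1 + \abs{x})^4 m_n(x)$. To estimate $R_n$, put $\dd\kappa(a) := \abs{\zeta - a}^{-2}(a^2 + \tau^2)^{-1} \dd\mu_n(a)$. By the Cauchy--Schwarz inequality, $\kappa(\bbR)^2 \leq m_n(x)$. The formula for $\gamma_n$ and the definition of $R_n$ give
    \[
        w_n(x) = \int x(x - 2a) \dd\kappa(a), \qquad R_n(\zeta) = x(x + 2\rmi\tau) \int (x - a - \rmi\tau) \dd\kappa(a),
    \]
    and hence
    \[
        2R_n(\zeta) = (x + 2\rmi\tau) w_n(x) + x(x^2 + 4\tau^2) \kappa(\bbR).
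    \]
    Consequently, $\abs{R_n(\zeta)}^2 \lesssim (1 + \abs{x})^2\abs{w_n(x)}^2 + (1 + \abs{x})^6 m_n(x)$. Finally, $\abs{w_n(x)} \leq \abs{R_n(\zeta)}/\tau \lesssim (1 + \abs{x})^4$ by \eqref{eq:Sbound}. Applying this to one of the two factors $\abs{w_n(x)}$ proves \eqref{eq:goal2}.

    \smallskip
    \emph{Proof of \eqref{eq:goal2} for $k = 2$.} Suppose that every closed interval $J$ of length $L$ contains a zero $x'$ of $W$. Then $W_n(x') = 0$ if $x' \in I_n$, and $W_n(x') > 0$ otherwise. In both cases $w_n(x') \geq 0$, so \eqref{eq:wn} gives $\mu_n(J) \leq (L^2 + \tau^2)\gamma_n$. Summing over adjacent intervals, we find a $T > 0$, independent of $n$ and $x$, such that
    \begin{equation}\label{eq:tails}
        \int \frac{\dd\mu_n(a)}{\abs{\zeta - a}^2} \lesssim \gamma_n, \qquad \int_{\abs{a - x} > T} \frac{\dd\mu_n(a)}{\abs{\zeta - a}^2} \leq \frac{\gamma_n}{2}, \qquad x \in \bbR.
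    \end{equation}
    If $x$ is a zero of $W_n$, then the first integral equals $\gamma_n$, and therefore $\gamma_n/2 \leq (T^2 + \tau^2)m_n(x)$. Taking $x = 0$ shows that $\gamma_n \lesssim 1$. Since $\gamma_n \geq \tau^2 m_n(0) = \tau^2$, we also obtain $m_n \gtrsim 1$ at the zeroes of $W_n$ and, by \eqref{eq:harnack}, on all of $I_n$. Lastly, $R_n(\rmi\tau) = 0$ and \eqref{eq:Rn} give
    \[
        R_n(\zeta) = x \Big( \gamma_n - \int \frac{\dd\mu_n(a)}{(\zeta - a)(\rmi\tau - a)} \Big).
    \]
    Thus $\abs{R_n(\zeta)} \lesssim \abs{x}$ by \eqref{eq:tails} and the Cauchy--Schwarz inequality, and \eqref{eq:goal2} holds on $I_n$.
\end{proof}

Odd degrees lead to a companion statement which requires less decay. We will use it when both bins are sampled at the same times.

\begin{lemma}\label{lem:plus}
    Let $W \in \PW_{2B}^1$ be non-zero and real, with only real zeroes. If its zero set has bounded gaps and $z^2W \in \PW_{2B}^\infty$, then there are real $P,Q \in \PW_B^2$ with $P^+Q^- + P^-Q^+ = W$.
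\end{lemma}

\begin{proof}
    Take an approximating sequence of odd degrees. Lemma~\ref{lem:bethe} gives $W_n/(Q_n^+Q_n^-) = S_n^+ + S_n^-$ with Cauchy transforms $S_n$, and we rescale $Q_n$ so that $\Im S_n(\rmi\tau) = -\tau$. At every zero $x'$ of $W_n$, and in particular at $x' = 0$, we have $\Re S_n(x' + \rmi\tau) = 0$. Case (b) of Lemma~\ref{lem:limit} yields limits $S$, $Q$ and $P = SQ$, and these satisfy the required identity. Moreover, $\Im S < 0$ on $\bbC_+$ by the maximum principle.

    Write $\zeta = x + \rmi\tau$ again. For $x \in I_n$, choose a zero $x'$ of $W_n$ with $\abs{x - x'} \leq L$. By \eqref{eq:S1} and \eqref{eq:harnack},
    \[
        \abs{S_n(\zeta)} \lesssim \abs{\Im S_n(x' + \rmi\tau)} \lesssim \abs{\Im S_n(\zeta)}.
    \]
    In addition, monotonicity gives
    \[
        \abs{Q_n(\zeta)}^2 \abs{\Im S_n(\zeta)} \leq \abs{Q_n(\zeta)Q_n(\zeta + 2\rmi\tau)} \, \abs{S_n(\zeta) + S_n(\zeta + 2\rmi\tau)} = \abs{W_n(x + 2\rmi\tau)}.
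    \]
    In the limit, we obtain for all $x \in \bbR$ that
    \[
        \abs{P(\zeta)}^2 + \abs{Q(\zeta)}^2 \leq \abs{W(x + 2\rmi\tau)} \frac{1 + \abs{S(\zeta)}^2}{\abs{\Im S(\zeta)}} \lesssim \frac{u(\zeta)}{1 + x^2}, \qquad u := \Im\Big( \frac1S - S \Big).
    \]
    The function $u$ is positive and harmonic on $\bbC_+$, so $\int_\bbR u(x + \rmi\tau)(1 + x^2)^{-1} \dd x \leq \pi u(\rmi\tau + \rmi) < \infty$. Hence $P,Q \in \PW_B^2$.
\end{proof}

\section{The main result}

The three steps combine to give the following description of the sampling sets in two frequency bins.

\begin{theorem}[Main result]\label{thm:main}
    Let $B > 0$, let $\omega_0 \neq \omega_1$ be real numbers, let $X_0,X_1 \subset \bbR$ be arbitrary and let $\Lambda = (X_0 \times \{\omega_0\}) \cup (X_1 \times \{\omega_1\})$.
    \begin{enumerate}
        \item[(i)] Suppose that $d(X_0) = 0$, and that $d(X_1) = 0$ or
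        \begin{equation}\label{eq:count}
            \limsup_{r \to \infty} \big( N_{X_1}(r) - 8Br + 2\log r \big) > -\infty.
        \end{equation}
        Then any $f,g \in \PW_B^2$ with $\abs{\calG f} = \abs{\calG g}$ on $\Lambda$ satisfy $f \sim g$.
        \item[(ii)] Suppose that $d(X_1) > 6$, or that $X_1$ has bounded gaps and $d(X_1) > 2$. Then there are $f,g \in \PW_B^2$ with $f \not\sim g$ and $\abs{\calG f} = \abs{\calG g}$ on $\Lambda$, even if $X_0 = \bbR$.
    \end{enumerate}
    The same statements hold with the two bins interchanged.
\end{theorem}

\begin{proof}
    We put $\tau := \abs{\omega_1 - \omega_0}$ and use the formulation \eqref{eq:reduction}.

    (i) Let $F,G \in \PW_B^2$ have equal magnitudes on $X_0 \cup (X_1 + \rmi\tau)$. The functions $H_0,H_\tau \in \PW_{2B}^1$ from \eqref{eq:H} vanish on $X_0$ and $X_1$, respectively. As $d(X_0) = 0$, we have $H_0 = 0$. If $d(X_1) = 0$, then $H_\tau = 0$ as well. If \eqref{eq:count} holds, then $H_\tau = H_\tau - H_0 = 0$ by Lemma~\ref{lem:growth}. In either case, Lemma~\ref{lem:lines} gives $F \sim G$.

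    (ii) Apply Lemma~\ref{lem:realzeroes} to $X_1$, with $k = 6$ or $k = 2$ respectively. The resulting function $W$ vanishes on $X_1$ and satisfies the hypotheses of Theorem~\ref{thm:casoratian}. With $P,Q$ from that theorem, let $F := P + \rmi Q$ and $G := P - \rmi Q$. These functions lie in $\PW_B^2$ and have equal magnitudes on $\bbR$. By \eqref{eq:casoratian},
    \[
        \abs{F(x + \rmi\tau)}^2 - \abs{G(x + \rmi\tau)}^2 = 4\Im\big[ P^+(x)Q^-(x) \big] = 4\tau W(x), \qquad x \in \bbR.
    \]
    The right-hand side vanishes on $X_1$ but not identically. So $\abs{F} = \abs{G}$ on $X_1 + \rmi\tau$, and $F \not\sim G$.
\end{proof}

The margin of six samples disappears if one ignores finite sets or passes to densities.

\begin{corollary}\label{cor:density}
    The set \eqref{eq:Lambda} can be made to do phase retrieval by adding finitely many points of the two bins if and only if $d(X_0)$ and $d(X_1)$ are both finite. It does phase retrieval if $\min\{D(X_0),D(X_1)\} > 4B$, and it does not if $\min\{D(X_0),D(X_1)\} < 4B$.
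\end{corollary}

\begin{proof}
    Adding a point to $X$ lowers $d(X)$ by at most one, and a suitable point lowers it by exactly one if $0 < d(X) < \infty$. So the first claim follows from Theorem~\ref{thm:main}.

    If $D(X) > 4B$, then $d(X) = 0$ by the Beurling--Malliavin theorem, because $\PW_{2B}^1 \subset \PW_{2B}^2$. If $D(X) < 2b < 4B$, then some non-zero $H \in \PW_b^2$ vanishes on $X$. The space $H \cdot \PW_{2B-b}^2 \subset \PW_{2B}^1$ is infinite-dimensional, so $d(X) = \infty$. Theorem~\ref{thm:main} now gives the remaining claims.
\end{proof}

\begin{remark}
    The two bins need not be dense on the same stretches of time. For $\alpha < \tfrac{1}{4B}$, assign each $x \in \alpha\bbZ$ to $X_0$ or $X_1$ according to the parity of $\lfloor \log_2(1 + \abs{x}) \rfloor$. Both sets have density $1/\alpha > 4B$, so one magnitude per sampling time suffices. For $\alpha = \tfrac{1}{4B}$, the next corollary shows that no assignment works.
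\end{remark}

At the critical rate, we can count individual samples. The main theorem of \cite{W23} is the case $s_0 = s_1 = 0$ and $E_0 = E_1 = \emptyset$ of the following statement.

\begin{corollary}\label{cor:grid}
    For $j = 0,1$, let $s_j \in \bbR$, let $E_j \subset s_j + \tfrac{1}{4B}\bbZ$ and let $X_j := (s_j + \tfrac{1}{4B}\bbZ) \setminus E_j$. The set \eqref{eq:Lambda} does phase retrieval if
    \begin{enumerate}
        \item[(a)] $\#E_0 \leq 1$ and $\#E_1 \leq 2$, or
        \item[(b)] $\#E_0 \leq 2$, $\#E_1 \leq 2$ and $s_0 - s_1 \notin \tfrac{1}{4B}\bbZ$.
    \end{enumerate}
    It does not do phase retrieval if
    \begin{enumerate}
        \item[(c)] $\#E_0 \geq 4$ or $\#E_1 \geq 4$, or
        \item[(d)] $s_0 = s_1$ and $\#(E_0 \cap E_1) \geq 2$.
    \end{enumerate}
\end{corollary}

\begin{proof}
    Suppose that $E_j$ is finite. By the Nyquist--Shannon sampling theorem, the elements of $\PW_{2B}^2$ which vanish on $X_j$ are the functions
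    \begin{equation}\label{eq:shannon}
        \sin(2\sigma(z - s_j)) \sum_{t \in E_j} \frac{c_t}{z - t}, \qquad c_t \in \bbC.
    \end{equation}
    Such a function is integrable if and only if $\sum_t c_t = 0$. Hence $d(X_j) = \max\{\#E_j - 1, 0\}$. Moreover, the number of points of the full grid in $[-t,t]$ differs from $8Bt$ by a periodic function of mean zero, so $N_{X_j}(r) = 8Br - \#E_j \log r + O(1)$. Now (a) follows from Theorem~\ref{thm:main}(i). For (c), it suffices to treat the deletion of exactly four points from one grid, which is covered by Theorem~\ref{thm:main}(ii).

    For (b), we may assume that $\#E_0 = \#E_1 = 2$. Put $q_j(z) := \prod_{t \in E_j}(z - t)$ and $\tau := \abs{\omega_1 - \omega_0}$, and let $F,G \in \PW_B^2$ have equal magnitudes on $X_0 \cup (X_1 + \rmi\tau)$. As $H_0$ and $H_\tau$ are real and integrable, \eqref{eq:shannon} shows that
    \[
        H_0(z) = b_0 \frac{\sin(2\sigma(z - s_0))}{q_0(z)}, \qquad H_\tau(z) = b_1 \frac{\sin(2\sigma(z - s_1))}{q_1(z)}
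    \]
    with $b_0,b_1 \in \bbR$. Inserting $z = \rmi y$ and letting $y \to \infty$ in \eqref{eq:growth} gives $b_0\rme^{2\rmi\sigma s_0} = b_1\rme^{2\rmi\sigma s_1}$. Since $2\sigma(s_0 - s_1) \notin \pi\bbZ$, this forces $b_0 = b_1 = 0$, and Lemma~\ref{lem:lines} applies.

    For (d), choose distinct $t,t' \in E_0 \cap E_1$. Apply Lemma~\ref{lem:plus} with the step $\tau := \abs{\omega_1 - \omega_0}/2$ to
    \[
        W(z) := \frac{\sin(2\sigma(z - s_0))}{(z - t)(z - t')}.
    \]
    The functions $F := P + Q$ and $G := P - Q$ satisfy $\abs{F(x \pm \rmi\tau)}^2 - \abs{G(x \pm \rmi\tau)}^2 = 2W(x)$ for both signs. So $F^-,G^- \in \PW_B^2$ have equal magnitudes on $X_0 \cup (X_1 + \rmi\abs{\omega_1 - \omega_0})$, and $F^- \not\sim G^-$.
\end{proof}

\begin{remark}
    We do not know whether the constants $6$ and $2$ in Theorem~\ref{thm:main}(ii) are optimal. By Corollary~\ref{cor:grid}(a), neither can be lowered to $0$. For subsets of the critical grids, every case left undecided either has $\max\{\#E_0,\#E_1\} = 3$, or has two different pairs of points deleted from coinciding grids.
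\end{remark}

By \eqref{eq:reduction}, the density statement in Corollary~\ref{cor:density} can be expressed in terms of entire functions alone. It then becomes a phaseless analogue of the Beurling--Malliavin formula for the radius of completeness.

\begin{theorem}
    Let $\tau > 0$ and $X_0,X_1 \subset \bbR$. Consider the bandwidths $B > 0$ for which any $F,G \in \PW_B^2$ with $\abs{F} = \abs{G}$ on $X_0 \cup (X_1 + \rmi\tau)$ satisfy $F \sim G$. Their supremum, taken to be zero if there are none, equals
    \[
        \tfrac14 \min\{ D(X_0), D(X_1) \}.
    \]
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AW21} R.~Alaifari and M.~Wellershoff, Uniqueness of STFT phase retrieval for bandlimited functions, \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 34--48.

\bibitem{AW22} R.~Alaifari and M.~Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: counterexamples, \emph{J. Fourier Anal. Appl.} 28 (2022), article 9.

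\bibitem{BM} A.~Beurling and P.~Malliavin, On the closure of characters and the zeros of entire functions, \emph{Acta Math.} 118 (1967), 79--93.

\bibitem{GL23} P.~Grohs and L.~Liehr, Injectivity of Gabor phase retrieval from lattice measurements, \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 173--193.

\bibitem{Koz} K.~K.~Kozlowski, On condensation properties of Bethe roots associated with the XXZ chain, arXiv:1508.05741.

\bibitem{Kre} M.~G.~Krein, A contribution to the theory of entire functions of exponential type, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 11 (1947), 309--326.

\bibitem{Lev} B.~Ya.~Levin, \emph{Lectures on Entire Functions}, Transl. Math. Monogr. 150, American Mathematical Society, 1996.

\bibitem{Lie} L.~Liehr, Arithmetic progressions and holomorphic phase retrieval, arXiv:2308.05722.

\bibitem{LNWZ} B.~Liu, M.~Ning, L.~Wu and Q.~Zhang, Phase retrieval of bandlimited signals using a Morlet wavelet and an admissible companion, arXiv:2610.39145.

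\bibitem{MTV} E.~Mukhin, V.~Tarasov and A.~Varchenko, Reality property of discrete Wronski map with imaginary step, arXiv:1102.5368.

\bibitem{Pol} A.~Poltoratski, A problem on completeness of exponentials, \emph{Ann. of Math.} 178 (2013), 983--1016.

\bibitem{PS} G.~P.~Pronko and Yu.~G.~Stroganov, Bethe equations ``on the wrong side of equator'', \emph{J. Phys. A} 32 (1999), 2333--2340.

\bibitem{Red} R.~M.~Redheffer, Completeness of sets of complex exponentials, \emph{Adv. Math.} 24 (1977), 1--62.

\bibitem{W21} M.~Wellershoff, Injectivity of sampled Gabor phase retrieval in spaces with general integrability conditions, arXiv:2112.10136.

\bibitem{W23} M.~Wellershoff, Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval, \emph{J. Fourier Anal. Appl.} 29 (2023), article 7; arXiv:2206.03946.

\bibitem{YY} C.~N.~Yang and C.~P.~Yang, One-dimensional chain of anisotropic spin-spin interactions. I. Proof of Bethe's hypothesis for ground state in a finite system, \emph{Phys. Rev.} 150 (1966), 321--327.

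\end{thebibliography}

\end{document}
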